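# Recovery from Nonlinear Observations of Unknown Scale using an Optimal Number of Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how to estimate the direction of a signal $x$ from $m$ single index measurements when a multiple of $x$ lies in the range of an $L$-Lipschitz generative model with $k$-dimensional inputs. Liu and Liu showed that one projection onto the range attains the rate $\eta\approx\sqrt{(k\log L)/m}$, provided that this multiple is exactly $\mu x$, where $\mu$ is determined by the unknown nonlinearity. We ask how many projections are needed when the multiple is known only up to a factor $e^{\Lambda}$. We give a method that does not use the nonlinearity and that, with $Q\ge\Lambda^2$ projections, has error of order

$$\eta+\sqrt{\Lambda\eta/Q}+\Lambda/Q^{3/2}.$$

We also prove a lower bound for all algorithms that access the model through projections. For noisy 1-bit and cubic measurements, these results determine the minimax error up to constant factors. In particular, in high dimensions, a factor-two uncertainty in scale raises the cost of attaining the rate $\eta$ from one projection to $\Theta(1/\eta)$. A grid search over scales has error $\eta+\Lambda/Q$. We show that improving on it requires both adaptive projections and an estimate outside the range of the model.

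## 1. Introduction

Compressed sensing (CS) uses prior structure to recover $x\in\mathbb R^n$ from few measurements $y=Ax+\text{noise}$. Two extensions of this setting are relevant here. The measurements may pass through an unknown nonlinearity, and the structure may be described by a generative model. The first erases the scale of the signal, whereas the second produces signals at particular scales. We review each in turn, and then study the cost of this mismatch.

### 1.1. Nonlinear Measurement Models

The single index model (SIM) generates observations as

$$y_i=f_i(\langle a_i,x\rangle),\qquad i=1,\dots,m. \tag{1}$$

Here $\|x\|_2=1$, the rows $a_i$ of $A$ are i.i.d. $\mathcal N(0,I_n)$, and the $f_i$ are i.i.d. copies of an unknown random function $f$, independent of $A$. For $g\sim\mathcal N(0,1)$ independent of $f$, we use the parameters of [11]:

$$\mu=\mathbb E[f(g)g],\quad \xi^2=\mathbb E[f(g)^2],\quad \rho^2=\mathrm{Var}[f(g)g],\quad \theta^4=\mathrm{Var}[f(g)^2].$$

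The vector $b=\frac1mA^Ty$ has mean $\mu x$. Plan, Vershynin and Yudovina [18] estimate $\mu x$ by projecting $b$ onto a structured set that contains $\mu x$. If the set is a cone, as for sparse vectors, this membership does not depend on the size of $\mu$.

### 1.2. Inverse Problems using Generative Models

Bora et al. [3] replaced sparsity by membership in the range $\mathcal R(G)$ of a generative model $G$. Sample complexity lower bounds for this setting appear in [9, 13]. The work closest to ours is that of Liu and Liu [11]. Their estimator *OneShot* is $\mathcal P_G(b)$, where $\mathcal P_G$ is the projection onto $\mathcal R(G)$. It attains the rate $\sqrt{(k\log L)/m}$ while performing this expensive step only once. One of their implementations uses a pre-trained projection network [19], so the projection is naturally a black box.

Their guarantee assumes $\mu x\in\mathcal R(G)$, as do [12, 14, 22]. Since $\mathcal R(G)$ need not be a cone, this assumption ties the generator to the unknown nonlinearity. It can be destroyed by doubling the gain of the sensor. Treating the mismatch as representation error [11, Corollary 1] leaves a term that does not decrease with $m$.

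Later work retains the issue. The framework of [4] either sets a scale factor from $f$ or assumes $\mu x\in\mathcal R(G)$; see Remark 5 there. The diffusion-based method of [20] multiplies $b$ by a tuning parameter. A similar rescaling is used to tune plug-and-play denoisers [24]. To our knowledge, the number of projections needed to handle an unknown scale has not been studied. Nearest-point queries are counted in [2], but for the different task of learning an entire finite set.

### 1.3. Contributions

- We propose a method, *ScaleSweep*, whose error with $Q$ projections is $O(\eta+\sqrt{\Lambda\eta/Q}+\Lambda/Q^{3/2})$. It requires only the moment conditions of [11].
- We show that each of the three terms is necessary, up to the error attainable without any prior. The lower bound holds for randomized adaptive algorithms that know $f$ and have unlimited computation.
- We show that non-adaptive methods cannot improve on a grid search over scales in high dimensions. Neither can methods that return a point of $\mathcal R(G)$, such as projected gradient descent.

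## 2. Problem Formulation

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_2^k(r)$ for the radius-$r$ ball in $\mathbb R^k$, $[J]$ for $\{1,\dots,J\}$, and $[u,v]$ for the segment between two vectors. Logarithms are natural. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2. Setup

Let $G:B_2^k(r)\to\mathbb R^n$ be $L$-Lipschitz. We assume $\mathbb E[f(g)^4]<\infty$ and $\mu>0$; when $\mu<0$, the target is $-x$. We replace the assumption $\mu x\in\mathcal R(G)$ by

$$t^*\mu x\in\mathcal R(G)\quad\text{for some unknown }t^*\in[1,\kappa], \tag{2}$$

and set $\Lambda=\log\kappa>0$. Any other interval $[t_0,\kappa t_0]$ reduces to this one on multiplying $y$ by $t_0$.

A *$Q$-projection algorithm* receives $(A,y)$ and the problem parameters, evaluates $\mathcal P_G$ at no more than $Q$ points, and outputs $\hat x$. It may be randomized and adaptive, and it has no other access to $G$. An *instance* consists of $G$ and $x$ satisfying (2), together with a rule for breaking ties in $\mathcal P_G$.

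For a resolution parameter $\delta>0$, define

$$d=k\log\Big(3+\frac{2Lr\sqrt n}{\delta}\Big),\qquad \eta=\frac{\xi}{\mu}\sqrt{\frac dm}.$$

In the regime $Lr=\Omega(\delta n)$ of [11], $\eta$ is the rate of OneShot for the direction of $x$.

Our method uses the grids $\mathcal T(h)=\{(1+h)^j:j=0,1,\dots\}\cap[1,\kappa]$. They satisfy

$$|\mathcal T(h)|\le 1+\Lambda+\Lambda/h,\qquad t^*/t\in[1,1+h]\ \text{ for some }t\in\mathcal T(h). \tag{3}$$

It maintains a vector $v$ and a number $V\ge0$, and decreases

$$\Phi_\beta(v,V)=\|b-v\|^2+\beta V .$$

The vector $v$ is a weighted combination of projections, and $V$ measures their spread.

**Algorithm (ScaleSweep).** Choose an integer $N\ge1$ and put $h=\Lambda/N$.

1. *Scan.* Among the vectors $\mathcal P_G(tb)/t$ with $t\in\mathcal T(h)$, let $v_0$ be one closest to $b$. Set $(v,V)=(v_0,\delta^2)$.
2. Put $\hat\eta=\|y\|\sqrt d/(m\|v_0\|)$. Let $I$ be the largest integer with $8^I\le\max\{1,\min\{N,h/\hat\eta\}\}$. If $v_0=0$, take $I=0$.
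3. *Sweeps.* For $\ell=1,\dots,I$, put $h_\ell=2^{I-\ell}h$ and $\beta=\beta_\ell=4^{-I}2^{-\ell}$. For each $t\in\mathcal T(h_\ell)$ in turn, repeat the following until a proposal is rejected.
   - Replace $(v,V)$ by $(\lambda v,\lambda^2V)$, where $\lambda\ge0$ minimizes $\Phi_\beta(\lambda v,\lambda^2V)$.
   - Form the proposal
   $$z=\frac1t\,\mathcal P_G\Big(t\Big(v+\frac{b-v}{2\beta}\Big)\Big),\quad v'=(1-\beta)v+\beta z,\quad V'=(1-\beta)V+\beta\big(\|z-v\|^2+\delta^2\big). \tag{4}$$
   - If $\Phi_\beta(v',V')\le\Phi_\beta(v,V)-\beta^2h_\ell^2\|v_0\|^2$, accept it and set $(v,V)=(v',V')$. Otherwise reject it.
4. Output $\hat x=v/\|v\|$, or any unit vector if $v=0$.

Several ingredients have precedents. The averaging in (4) is of Frank–Wolfe type [8]. The variance penalty is modeled on Q-aggregation [6], and rescaling after each step appears in the greedy algorithm of [17]. Here they are combined so that a wrong scale can be discarded at the cost of a single projection.

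## 3. Main Theorems

We begin with the guarantee for ScaleSweep.

**Theorem 1.** *Suppose that (1) and (2) hold, $\delta\le\xi\sqrt{d/m}$, and $\max\{\eta,\Lambda/N\}\le1/80$. With probability at least*

$$1-2e^{-d}-\frac{4\theta^4}{m\xi^4}-\frac{\rho^2}{\xi^2d},$$

*ScaleSweep makes $O(N+\Lambda\log N)$ projections and*

$$\|\hat x-x\|=O\Big(\eta+\sqrt{\frac{\Lambda\eta}{N}}+\frac{\Lambda}{N^{3/2}}\Big). \tag{5}$$

*On the same event, the scan alone gives $\big\|v_0/\|v_0\|-x\big\|=O(\eta+\Lambda/N)$.*

The bound has three regimes.

| Range of $N$ | Error of ScaleSweep | Error of the scan |
|---|---|---|
| $N\le\sqrt{\Lambda/\eta}$ | $\Lambda/N^{3/2}$ | $\Lambda/N$ |
| $\sqrt{\Lambda/\eta}\le N\le\Lambda/\eta$ | $\sqrt{\Lambda\eta/N}$ | $\Lambda/N$ |
| $N\ge\Lambda/\eta$ | $\eta$ | $\eta$ |

For the lower bound, let $P_x$ be the law of one pair $(a_i,y_i)$. We assume that the observations are noisy, in the sense that

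$$D_{\mathrm{KL}}(P_x\|P_{x'})\le\gamma\|x-x'\|^2\quad\text{for all unit }x,x'. \tag{6}$$

Define

$$d_0=k\log\frac{Lr}{8\kappa\mu},\qquad \eta_0=\sqrt{\frac{d_0}{\gamma m}} .$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that (6) holds, $Q\ge\Lambda$, and $C\log(2nQ)\le d_0\le n$. For every $Q$-projection algorithm, even one that knows $f$, there is an instance on which, with probability at least $1/2$,*

$$\|\hat x-x\|\ge c\min\Big\{1,\ \sqrt{\frac n{\gamma m}},\ \eta_0+\sqrt{\frac{\Lambda\eta_0}{Q}}+\frac{\Lambda}{Q^{3/2}}\Big\}. \tag{7}$$

The term $\sqrt{n/(\gamma m)}$ corresponds to ignoring the prior. Section 4 shows that the two theorems match for both measurement models studied in [11].

As in [11], projections are assumed to be exact. Theorem 2 concerns worst-case generators under black-box access. An algorithm with access to the weights of $G$ could instead try to optimize over the latent variable and the scale jointly, and the theorem does not restrict such an algorithm.

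### 3.1. Proof Outline of Theorems 1 and 2

*Upper bound.* After rescaling, the residual $b-v$ is nearly orthogonal to $v$. An error of relative size $h$ in the scale therefore affects the step (4) only at second order. At a nearly correct scale, progress continues until the excess objective is $O(\beta h^2\mu^2)$.

The penalty $\beta V$ limits overfitting to $O(\eta^2\mu^2/\beta)$, however many projections are combined. The squared error in direction is thus

$$O(\beta h^2+\eta^2/\beta).$$

Each grid point costs one rejected proposal, and there are only $O(1/\beta)$ accepted proposals in total. The costs of searching and averaging are therefore added rather than multiplied. Taking $1/\beta\approx\min\{N,h/\eta\}$ gives (5). The exponent $3/2=1+1/2$ combines a grid spacing with an averaging gain, as in the approximation bounds of Makovoz [15].

*Lower bound.* We take $\mathcal R(G)$ to be a long axis carrying a bundle of short decoy segments at each of $10Q$ scales. One bundle contains an additional segment that ends at the signal. The decoys ensure that a query can detect this segment at only one scale, so the algorithm usually misses it.

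We use two kinds of decoys. A large family pointing in many directions gives the term $\sqrt{\Lambda\eta_0/Q}$. A small family of noisy, exaggerated copies of the additional segment gives the term $\Lambda/Q^{3/2}$. Comparing a run with a simulated run is standard in oracle complexity [16].

### 3.2. Extensions of Theorem 2

ScaleSweep is iterative, and its vector $v$ need not be a multiple of a point of $\mathcal R(G)$. Both features are needed to improve on the scan.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

*(a) If all queries are chosen before any answer is seen, the right side of (7) can be replaced by $c\min\{1,\sqrt{n/(\gamma m)},\eta_0+\Lambda/Q\}$.*

*(b) If the algorithm always returns a nonzero $\hat z\in\mathcal R(G)$ and $\hat x=\hat z/\|\hat z\|$, the right side of (7) can be replaced by $c\min\{1,\eta_0+\Lambda/Q\}$.*

## 4. Recovery from 1-bit and Cubic Measurements

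We specialize to the models

$$y_i=\mathrm{sign}(\langle a_i,x\rangle+\omega_i)\qquad\text{and}\qquad y_i=\langle a_i,x\rangle^3+\omega_i, \tag{8}$$

where the $\omega_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. Let $\mathcal M(Q)$ be the infimum of all $\varepsilon$ for which some $Q$-projection algorithm has error at most $\varepsilon$ with probability at least $2/3$ on every instance.

**Corollary 1.** *Consider either model in (8) with $\sigma\ge1$. Suppose that $Q\ge\Lambda^2$, $Lr\ge8\mu\kappa^2mn$, and $C\log(2nQ)\le d_0\le n$ for a sufficiently large absolute constant $C$. With $\bar\eta=\sigma\sqrt{d_0/m}$,*

$$\mathcal M(Q)=\Theta\Big(\min\Big\{1,\ \sigma\sqrt{\frac nm},\ \bar\eta+\sqrt{\frac{\Lambda\bar\eta}{Q}}+\frac{\Lambda}{Q^{3/2}}\Big\}\Big).$$

*For non-adaptive algorithms, the minimax error is $\Theta(\min\{1,\sigma\sqrt{n/m},\bar\eta+\Lambda/Q\})$.*

The same proof covers any fixed $\sigma>0$, with constants depending on $\sigma$.

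As an example, take $\kappa=2$, $\sigma=1$ and $m,n\gg d_0$. Error $O(\bar\eta)$ then takes $\Theta(\sqrt{m/d_0})$ projections, compared with one projection when the scale is known. With a smaller budget of about $\bar\eta^{-1/2}$ projections, the optimal error is $\Theta(\bar\eta^{3/4})$, while non-adaptive methods attain only $\Theta(\bar\eta^{1/2})$.

## 5. Conclusion and Future Work

We determined the cost of relaxing the assumption $\mu x\in\mathcal R(G)$ in nonlinear CS with a black-box projection. As the number of projections grows, the optimal error decreases first as $Q^{-3/2}$ and then as $Q^{-1/2}$, until it reaches the statistical rate.

Our results are theoretical, and we have not optimized constants or evaluated the method numerically. Further questions include the effect of inexact projections, the optimal tradeoff as the noise vanishes, and models with several unknown gains.

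## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[2] H. Black and G. So. Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352, 2026.

[3] A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[4] J. Chen, J. Scarlett, M. K. Ng, and Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. *NeurIPS*, 2023.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[6] D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[9] A. Kamath, S. Karmalkar, and E. Price. On the power of compressed sensing with generative models. *ICML*, 2020.

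[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] J. Liu and Z. Liu. Non-iterative recovery from nonlinear observations using generative models. *CVPR*, 2022. arXiv:2205.15749.

[12] Z. Liu and J. Han. Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors. arXiv:2209.10093, 2022.

[13] Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[14] Z. Liu and J. Scarlett. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

[15] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] G. Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Appl. Comput. Harmon. Anal.*, 2016.

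[18] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.

[19] A. Raj, Y. Li, and Y. Bresler. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. *ICCV*, 2019.

[20] A. Tang, Y. Chen, S. Xue, and Z. Liu. Learning single index models with diffusion priors. *ICML*, 2025.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[22] X. Wei, Z. Yang, and Z. Wang. On the statistical rate of nonlinear recovery in generative models with heavy-tailed data. *ICML*, 2019.

[23] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

[24] X. Xu, J. Liu, Y. Sun, B. Wohlberg, and U. S. Kamilov. Boosting the performance of plug-and-play priors via denoiser scaling. arXiv:2002.11546, 2020.

# Supplementary Material

## A. Overview

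Appendices B, C and D prove Theorems 1, 2 and 3, and Appendix E proves Corollary 1. Besides Fano's inequality and the data processing inequality [5], we use four standard facts.

- **Nets** [7, 21]. An $\varepsilon$-separated subset of $B_2^k(r)$ has at most $(1+2r/\varepsilon)^k$ points. Hence every subset of this ball has an $\varepsilon$-net of at most that size.
- **Gaussian norms** [10]. If $g\sim\mathcal N(0,I_n)$ and $a\ge0$, then $\mathbb P(\|g\|>\sqrt n+a)\le e^{-a^2/2}$.
- **Spherical caps** [1]. If $u$ is uniform on the unit sphere of $\mathbb R^n$, $s$ is fixed and $a\ge0$, then $\mathbb P(\langle s,u\rangle>a\|s\|)\le e^{-na^2/2}$.
- **Wendel's theorem** [23]. The convex hull of $M$ independent standard Gaussian vectors in $\mathbb R^n$ misses the origin with probability $2^{1-M}\sum_{i<n}\binom{M-1}{i}$.

## B. Proof of Theorem 1 (Recovery Guarantee for ScaleSweep)

### B.1. Auxiliary Results for Proving Theorem 1

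Write $P^\perp=I_n-xx^T$, $e=P^\perp b$ and $\hat\mu=\langle b,x\rangle$, so that $b=\hat\mu x+e$. The first lemma is a variant of the concentration argument in [11].

**Lemma 1.** *With the probability stated in Theorem 1, the following event $\mathcal E$ holds: $\xi^2/2\le\|y\|^2/m\le2\xi^2$, $|\hat\mu-\mu|\le\eta\mu$, and*

$$\langle e,z\rangle\le8\eta\mu\sqrt{\|P^\perp z\|^2+\delta^2}\quad\text{for all }z\in\mathcal R(G).$$

*Proof.* By Chebyshev's inequality, the first two conditions fail with probability at most $4\theta^4/(m\xi^4)$ and $\rho^2/(\xi^2d)$, respectively.

The vectors $P^\perp a_i$ are independent of $y$. Given $y$, we may therefore write $e=(\|y\|/m)P^\perp g$ with $g\sim\mathcal N(0,I_n)$. Since $G$ is Lipschitz, $\mathcal R(G)$ has a $(\delta/\sqrt n)$-net of size at most $e^d$. With probability at least $1-2e^{-d}$, every net point $z_0$ satisfies $\langle g,P^\perp z_0\rangle\le2\sqrt d\,\|P^\perp z_0\|$, and $\|g\|\le\sqrt n+\sqrt{2d}$.

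Approximating $z$ by a net point and using $d\ge1$, we obtain

$$\langle g,P^\perp z\rangle\le2\sqrt d\,(\|P^\perp z\|+\delta)+(1+\sqrt2)\sqrt d\,\delta\le5\sqrt d\sqrt{\|P^\perp z\|^2+\delta^2}.$$

Finally, $5\sqrt d\,\|y\|/m\le5\sqrt2\,\eta\mu\le8\eta\mu$. ∎

Define the excess objective

$$\Gamma_\beta(v,V)=\Phi_\beta(v,V)-\|b-\mu x\|^2.$$

The next lemma shows that it controls the error throughout the algorithm.

**Lemma 2.** *On $\mathcal E$, every pair $(v,V)$ formed by ScaleSweep satisfies, for all $\beta\in(0,1)$,*

$$\Gamma_\beta(v,V)\ge(1-\beta)\|v-\mu x\|^2-81\eta^2\mu^2/\beta .$$

*Proof.* We first show by induction that

$$\langle e,v\rangle\le8\eta\mu\sqrt{\|P^\perp v\|^2+V}. \tag{9}$$

By Lemma 1, this holds for every pair $(z,\delta^2)$ with $z\in\mathcal R(G)/t$ and $t\ge1$, including the initial pair. It is preserved by rescaling. It is also preserved by (4), because the square root is concave and

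$$\begin{aligned}&(1-\beta)(\|P^\perp v\|^2+V)+\beta(\|P^\perp z\|^2+\delta^2)\\&\quad=\|P^\perp v'\|^2+\beta(1-\beta)\|P^\perp(z-v)\|^2+(1-\beta)V+\beta\delta^2\le\|P^\perp v'\|^2+V'.\end{aligned}$$

Now put $D=\|v-\mu x\|^2$, so that $D\ge\|P^\perp v\|^2$. By (9),

$$\langle b-\mu x,v-\mu x\rangle=\langle e,v\rangle+(\hat\mu-\mu)\langle x,v-\mu x\rangle\le9\eta\mu\sqrt{D+V}.$$

Hence $\Gamma_\beta(v,V)\ge D+\beta V-18\eta\mu\sqrt{D+V}$. The claim follows from

$$18\eta\mu\sqrt{D+V}\le\beta(D+V)+81\eta^2\mu^2/\beta.\qquad∎$$

The last lemma is deterministic. It bounds the effect of an inexact scale on one step.

**Lemma 3.** *Let $\beta\le1/4$, and suppose that $(v,V)$ has just been rescaled and $\Gamma:=\Gamma_\beta(v,V)\ge0$. If $t^*/t\in[1,1+h']$, the proposal (4) satisfies*

$$\Phi_\beta(v,V)-\Phi_\beta(v',V')\ge\beta\big(\Gamma-4\beta h'^2\mu^2-\beta\delta^2\big).$$

*Proof.* Optimality of the rescaling gives

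$$\langle b-v,v\rangle=\beta V, \tag{10}$$

and this also holds if the rescaled pair is zero. Expanding (4) gives $\Phi_\beta(v',V')-\Phi_\beta(v,V)=\beta\psi(z)$, where

$$\psi(z)=-2\langle b-v,z-v\rangle+2\beta\|z-v\|^2-\beta V+\beta\delta^2 .$$

Up to an additive constant, $\psi(z)$ equals $2\beta\|z-v-(b-v)/(2\beta)\|^2$. The vector $z$ in (4) therefore minimizes $\psi$ over $\mathcal R(G)/t$. By (2), this set contains $\lambda\mu x$, where $\lambda=t^*/t$.

Put $D=\|v-\mu x\|^2$. Expanding $\|b-\mu x\|^2$ about $v$ and using (10) gives

$$2\langle b-v,\mu x\rangle=\Gamma+D+\beta V.$$

Moreover, $\|\lambda\mu x-v\|^2\le2D+2h'^2\mu^2$. Using (10) again,

$$\psi(z)\le\psi(\lambda\mu x)\le-\lambda(\Gamma+D+\beta V)+\beta V+4\beta D+4\beta h'^2\mu^2+\beta\delta^2 .$$

Since $\lambda\ge1$, $4\beta\le1$ and $\Gamma,D,V\ge0$, the right side is at most $-\Gamma+4\beta h'^2\mu^2+\beta\delta^2$. ∎

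### B.2. Proof of Theorem 1

We work on $\mathcal E$. Since $\big\|v/\|v\|-x\big\|\le2\|v-\mu x\|/\mu$, it suffices to bound $\|v-\mu x\|$.

**The scan.** By (3), some $t\in\mathcal T(h)$ has $\lambda=t^*/t\in[1,1+h]$. Thus

$$\|b-v_0\|^2\le\|b-\lambda\mu x\|^2\le\|e\|^2+(h+\eta)^2\mu^2.$$

Since $\|b-\mu x\|\ge\|e\|$ and $\delta\le\eta\mu$, it follows that

$$\Gamma_\beta(v_0,\delta^2)\le2(h+\eta)^2\mu^2\quad\text{for all }\beta\le1. \tag{11}$$

Lemma 2 with $\beta=1/2$ now gives

$$\|v_0-\mu x\|\le19(h+\eta)\mu. \tag{12}$$

This proves the assertion about the scan. As $h,\eta\le1/80$, it also gives $\mu/2\le\|v_0\|\le3\mu/2$, and hence $\eta/3\le\hat\eta\le3\eta$.

If $I=0$, then $N<8$ or $h<24\eta$. In both cases (12) implies (5), and only $O(N)$ projections are made. From now on let $I\ge1$. By the choice of $I$,

$$8^I\le\min\{N,3h/\eta\},\qquad 8^{-I}\le8\max\{1/N,3\eta/h\}. \tag{13}$$

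In particular, $\eta\le h$, and so $\delta\le h_\ell\mu$ for every $\ell$.

**One sweep.** Put $\tau_\ell=8^{-\ell}h^2\mu^2$. For $\ell\ge1$, we have $\tau_\ell=\beta_\ell h_\ell^2\mu^2$. The decrease required for acceptance in sweep $\ell$ therefore lies between $\beta_\ell\tau_\ell/4$ and $9\beta_\ell\tau_\ell/4$.

Suppose that sweep $\ell$ starts with $\Gamma_{\beta_\ell}\le8\tau_{\ell-1}=64\tau_\ell$. This holds for $\ell=1$ by (11). During the sweep, $\Gamma_{\beta_\ell}$ never increases. By Lemma 2 and (13), it always satisfies

$$\Gamma_{\beta_\ell}\ge-81\cdot8^I\eta^2\mu^2\ge-729\tau_I\ge-729\tau_\ell .$$

Consequently, the sweep accepts $O(1/\beta_\ell)$ proposals and terminates.

The sweep rejects exactly one proposal at each grid point, including a point $t$ with $t^*/t\in[1,1+h_\ell]$. At that rejection, either $\Gamma_{\beta_\ell}<0$, or Lemma 3 gives $\Gamma_{\beta_\ell}-5\tau_\ell<9\tau_\ell/4$. The sweep thus ends with $\Gamma_{\beta_\ell}\le8\tau_\ell$. Since $V\ge0$, decreasing $\beta$ cannot increase $\Gamma_\beta$. This establishes the starting condition for the next sweep.

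**Number of projections.** By (3) and (13), the total is at most

$$1+\Lambda+N+\sum_{\ell=1}^I\Big(1+\Lambda+2^{\ell-I}N+O(4^I2^\ell)\Big)=O(N+\Lambda\log N).$$

**Final error.** Apply Lemma 2 with $\beta=\beta_I=8^{-I}$, and then use (13):

$$\tfrac78\|v-\mu x\|^2\le8\cdot8^{-I}h^2\mu^2+81\cdot8^I\eta^2\mu^2=O\big((h^2/N+h\eta)\mu^2\big).$$

Substituting $h=\Lambda/N$ proves (5). ∎

## C. Proof of Theorem 2 (Lower Bound)

Throughout Appendices C and D, let

$$n'=n-1,\qquad q=\lfloor d_0/4\rfloor,\qquad J=10Q,\qquad \Delta=\frac{\Lambda}{50Q}\le\frac1{50},$$

and let $t_j=e^{5\Delta(j-1/2)}$ for $j\in[J]$. We fix a sufficiently small absolute constant $c_1>0$ and take $C$ sufficiently large. Then $q\le n'$ and $q\ge d_0/5\ge(C/5)\log(2nQ)$.

### C.1. Auxiliary Results for Proving Theorem 2

We first realize unions of paths as ranges of generators. Embedding a hard set into such a range is also the approach of [9, 13]. Here we need to control the whole range, because the projection depends on all of it.

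**Lemma 4.** *Suppose that $K$ is a union of at most $e^{d_0}$ polygonal paths, each starting at the origin and of length at most $2\kappa$. Then $\mu K=\mathcal R(G)$ for some $L$-Lipschitz $G:B_2^k(r)\to\mathbb R^n$.*

*Proof.* Put $R=2\kappa\mu$. By comparing volumes, a maximal $(2R/L)$-separated subset of $B_2^k(r/2)$ has at least $(Lr/(4R))^k=e^{d_0}$ points $z_i$. The open balls of radius $R/L$ about these points are disjoint. They lie in $B_2^k(r)$ because $d_0>0$.

Let $\phi_i:[0,R]\to\mathbb R^n$ trace the $i$-th path of $\mu K$ at unit speed and then stay at its endpoint. Set $G(z)=\phi_i(R-L\|z-z_i\|)$ on the $i$-th ball, and $G(z)=0$ elsewhere. This map is $L$-Lipschitz and has range $\mu K$. ∎

Projections onto $\mu K$ and onto $K$ simulate each other, so we work with $K$.

A *configuration* consists of a unit vector $\bar x$, a vector $p$ and a finite nonempty set $W$. It is *valid* if $p$ and all elements of $W$ have norm at most $\Delta$, and $|W|\le4n5^q$. It defines the signal $x=(\bar x+p)/\|\bar x+p\|$ and the sets

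$$K_0=[0,\kappa\bar x]\cup\bigcup_{i\in[J],\,w\in W}[t_i\bar x,\ t_i(\bar x+w)],\qquad K_j=K_0\cup[t_j\bar x,\ t_j(\bar x+p)].$$

For a valid configuration, $K_j$ is a union of at most $J|W|+2\le e^{d_0}$ paths as in Lemma 4. It contains $t^*x$ with $t^*=t_j\|\bar x+p\|\in[1,\kappa]$. Hence $(K_j,x)$ defines an instance.

We break ties in $K_0$ by a fixed ordering of its segments. The oracle for $K_j$ returns the answer for $K_0$ whenever that answer is also a nearest point of $K_j$.

Call a query $s$ *$j$-shielded* if $\bar s=s/t_j-\bar x$ satisfies

$$\max_{w\in W}\langle\bar s,w\rangle\ge2\langle\bar s,p\rangle-\Delta^2. \tag{14}$$

Let $\pi(s)\bar x$ denote the point of $[0,\kappa\bar x]$ nearest to $s$.

**Lemma 5.** *For a valid configuration, if $s$ is $j$-shielded and $\mathrm{dist}(s,K_j)<\mathrm{dist}(s,K_0)$, then $|\pi(s)-t_j|<2\Delta t_j$. For a given $s$, the last inequality holds for at most one $j$.*

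*Proof.* Define the gain of a point $t_j(\bar x+a)$ to be $2\langle\bar s,a\rangle-\|a\|^2$. A point is closer to $s$ exactly when its gain is larger. Put $\alpha=\langle\bar s,p\rangle$.

By assumption, some point of the added segment has larger gain than every point of $K_0$. Since $t_j\bar x$ has gain zero, $\alpha>0$, and that gain is at most $2\alpha$. By (14), some point $t_j(\bar x+w)\in K_0$ has gain at least $4\alpha-3\Delta^2$. Hence $2\alpha<3\Delta^2$.

The axis is convex and contains $t_j\bar x$, so its nearest point $\pi(s)\bar x$ has gain at least $(\pi(s)/t_j-1)^2$. It follows that $(\pi(s)/t_j-1)^2<2\alpha<4\Delta^2$.

The last assertion holds because $(1+2\Delta)/(1-2\Delta)\le e^{5\Delta}$. ∎

Now draw a configuration at random. The *decoy run* gives the algorithm data generated from $x$, but answers its queries by projecting onto $K_0$. We regard the algorithm as defined for arbitrary sequences of answers, extending it if necessary. Let $j$ be uniform on $[J]$ and independent of everything else.

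**Lemma 6.** *Suppose that with probability at least $0.6$, the configuration is valid, all queries of the decoy run are $j$-shielded, and its error is at least $\varepsilon'$. Then on some instance the algorithm has error at least $\varepsilon'$ with probability at least $1/2$.*

*Proof.* The decoy run is independent of $j$. The probability that one of its queries satisfies $|\pi(s)-t_j|<2\Delta t_j$ is therefore at most $Q/J=0.1$. Outside this event, and on the event in the hypothesis, Lemma 5 and induction show that the run on $K_j$ coincides with the decoy run. Averaging over valid configurations and $j$ gives the required instance. ∎

Let $\mathbb P$ be the law of the decoy experiment. Let $\mathbb P_0$ be its law when the data are generated from $\bar x$ instead of $x$.

**Lemma 7.** *If $\mathbb E\|x-\bar x\|^2\le\varepsilon^2$ and $\mathbb P_0(F)\le e^{-B}$ with $B>0$, then $\mathbb P(F)\le(\gamma m\varepsilon^2+1)/B$.*

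*Proof.* By (6) and data processing, $\gamma m\varepsilon^2\ge D_{\mathrm{KL}}(\mathbb P\|\mathbb P_0)\ge B\,\mathbb P(F)-\log2$. ∎

Below, $s^\perp$ denotes the component of $s$ orthogonal to $\bar x$.

**Lemma 8.** *Suppose that $W$ is deterministic and that, given $\bar x$, we have $x=(\bar x+\varepsilon u)/\sqrt{1+\varepsilon^2}$ with $u$ uniform on the unit sphere of $\bar x^\perp$. If $\varepsilon\le c_1\min\{1,\sqrt{n/(\gamma m)}\}$, the decoy run has error at least $\varepsilon/4$ with probability at least $0.9$.*

*Proof.* The vector $x^\perp$ is a positive multiple of $u$ of length at least $\varepsilon/2$. So $\|\hat x-x\|<\varepsilon/4$ implies $\langle\hat x^\perp,u\rangle>\frac{\sqrt3}2\|\hat x^\perp\|$. Under $\mathbb P_0$, the output is independent of $u$ given $\bar x$, and this event has probability at most $e^{-3n'/8}$. Lemma 7 bounds its probability under $\mathbb P$ by $8(c_1^2n+1)/(3n')\le0.1$. ∎

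**Lemma 9.** *Every subspace $S\subseteq\mathbb R^n$ with $\dim S\ge q$ contains a set $\mathcal U(S)$ of at most $n5^q$ unit vectors such that*

$$\max_{w\in\mathcal U(S)}\langle s,w\rangle\ge\tfrac12\sqrt{q/\dim S}\;\|s\|\quad\text{for all }s\in S.$$

*Proof.* Split $S$ into $\lceil\dim S/q\rceil\le2\dim S/q$ orthogonal subspaces of dimension at most $q$. Take the union of $\frac12$-nets of their unit spheres. The component of $s$ in one of these subspaces has norm at least $\sqrt{q/(2\dim S)}\,\|s\|$. Some net point has inner product at least $7/8$ with the direction of this component. ∎

### C.2. Proof of Theorem 2

Fix a unit vector $\bar x$. We establish the three terms separately.

**Step 1: the term $\eta_0$.** This step is the usual application of Fano's inequality. Put $\varepsilon=c_1\min\{1,\eta_0\}$. Let $\{u_i\}$ be a maximal $\frac12$-separated subset of the unit sphere of a $q$-dimensional subspace of $\bar x^\perp$. Its size is at most $5^q$, and at least $e^{q/3}$ by the cap bound.

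The signals $x_i=(\bar x+\varepsilon u_i)/\sqrt{1+\varepsilon^2}$ are more than $\varepsilon/3$ apart. Take $K=\bigcup_i[0,x_i]$, and draw the signal uniformly from the $x_i$. The oracle does not depend on this choice. By (6), the mutual information between the signal and the data is at most $\gamma m\varepsilon^2\le5c_1^2q$. Fano's inequality gives error at least $\varepsilon/6$ with probability at least $1/2$.

**Step 2: the term $\sqrt{\Lambda\eta_0/Q}$.** Put

$$\varepsilon=c_1\min\big\{\Delta,\ \sqrt{\Delta\eta_0},\ \sqrt{n/(\gamma m)}\big\}.$$

Let $u$ be uniform on the unit sphere of $\bar x^\perp$, and take $p=\varepsilon u$ and $W=\Delta\,\mathcal U(\bar x^\perp)$. This configuration is valid. By (14) and Lemma 9, a query that is not $j$-shielded satisfies

$$\langle s^\perp,u\rangle>\frac{\Delta}{4\varepsilon}\sqrt{\frac q{n'}}\,\|s^\perp\| .$$

Under $\mathbb P_0$, the entire decoy run is independent of $u$. The probability that it contains such a query is therefore at most

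$$Q\exp\Big(-\frac{q\Delta^2}{32\varepsilon^2}\Big)\le\exp\Big(-\frac{q\Delta^2}{64\varepsilon^2}\Big),$$

where we used $\log Q\le q$ and $\varepsilon\le\Delta/8$. By Lemma 7, the probability under $\mathbb P$ is at most

$$\frac{64\varepsilon^2(\gamma m\varepsilon^2+1)}{q\Delta^2}\le64(5c_1^4+c_1^2)\le0.1 .$$

Lemmas 6 and 8 now give the lower bound $\varepsilon/4$.

**Step 3: the term $\Lambda/Q^{3/2}$.** Put

$$\varepsilon=c_1\min\big\{\Delta/\sqrt Q,\ \sqrt{n/(\gamma m)}\big\}.$$

If $Q>n/d_0$, then $\sqrt{n/(\gamma m)}<\eta_0\sqrt Q$. Bounding the minimum by the geometric mean gives $\varepsilon\le c_1\sqrt{\Delta\eta_0}$, so Step 2 already yields the lower bound $\varepsilon/4$. We may thus assume $Q\le n/d_0$.

Let $u,g_1,\dots,g_{4n}$ be independent centered Gaussian vectors in $\bar x^\perp$ with covariance $I_{n'}/n'$. Take

$$p=\varepsilon u,\qquad W=\{w_1,\dots,w_{4n}\},\qquad w_i=2\varepsilon u+\tfrac{\Delta}{4}g_i .$$

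By the Gaussian norm bound and Wendel's theorem, with probability $1-e^{-\Omega(n)}\ge0.9$, the vectors $u,g_1,\dots,g_{4n}$ have norm at most $2$ and the convex hull of the $g_i$ contains the origin. On this event the configuration is valid. Moreover, $2p$ lies in the convex hull of $W$, so every query is $j$-shielded.

It remains to show that $Q$ answers do not locate $u$. The set $K_0$ is a union of at most $41nQ$ labeled segments. Fix a sequence $\varsigma$ of $Q$ labels. Let $\hat x_\varsigma$ be the output when the $i$-th query is answered by projecting onto the segment labeled $\varsigma_i$. This output depends only on the data, the internal randomness, and at most $Q$ vectors $w_i$, whose indices are fixed by $\varsigma$.

Under $\mathbb P_0$, conditionally on these quantities, $u$ is Gaussian with covariance

$$\frac{1}{n'(1+64Q'\varepsilon^2/\Delta^2)}\,I_{n'}\succeq\frac{1}{2n'}I_{n'}$$

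for some $Q'\le Q$. Its conditional density is at most $(n'/\pi)^{n'/2}$. A ball of radius $1/4$ in $\bar x^\perp$ has volume at most $(2\pi e/(16n'))^{n'/2}$. Therefore

$$\mathbb P_0\big(\|\hat x_\varsigma^\perp-\varepsilon u\|\le\varepsilon/4\big)\le(e/8)^{n'/2}\le e^{-n'/2}.$$

The output of the decoy run equals $\hat x_\varsigma$ for some $\varsigma$. Also, $Q\log(41nQ)\le6Qd_0/C\le6n/C\le n'/4$. A union bound gives

$$\mathbb P_0\big(\|\hat x^\perp-\varepsilon u\|\le\varepsilon/4\big)\le e^{-n'/4}.$$

Since $\mathbb E\|x-\bar x\|^2\le\varepsilon^2\,\mathbb E\|u\|^2=\varepsilon^2$, Lemma 7 bounds the probability of this event under $\mathbb P$ by $0.1$.

When $\|u\|\le2$, we have $\|x^\perp-\varepsilon u\|\le4\varepsilon^3\le\varepsilon/20$. The hypothesis of Lemma 6 thus holds with $\varepsilon'=\varepsilon/5$.

**Combining the steps.** If $\Delta<\sqrt{\Delta\eta_0}$, then $\sqrt{\Delta\eta_0}<\eta_0$, and Step 1 covers the middle term of (7). Otherwise Step 2 covers it. Taking the largest of the three lower bounds and substituting $\Delta=\Lambda/(50Q)$ proves (7). ∎

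## D. Proof of Theorem 3 (Extension of Theorem 2)

In both parts, Step 1 above supplies the term $\eta_0$.

**Part (a).** Put $\varepsilon=c_1\min\{\Delta,\sqrt{n/(\gamma m)}\}$ and $\vartheta=\arctan\varepsilon$. Draw $x$ uniformly from the unit sphere, and then $u$ uniformly from the unit vectors orthogonal to $x$. Set

$$\bar x=x\cos\vartheta-u\sin\vartheta,\qquad p=u\sin\vartheta,\qquad W=\Delta\,\mathcal U(\mathbb R^n).$$

This configuration is valid and has signal $x$. The law of $(\bar x,x)$ is rotation invariant, and the angle between the two vectors is $\vartheta$. Hence Lemma 8 applies.

For a query $s$, put $s'=s/t_j-x\cos\vartheta$, so that $\bar s=s'+p$ in (14). Since the queries are non-adaptive, $s'$ is independent of $u$ given $x$. By the cap bound, with probability at least $1-Qe^{-q/4}\ge0.9$, every query satisfies $\langle s',u\rangle\le\sqrt{q/n}\,\|s'\|$. On this event,

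$$\max_{w\in W}\langle\bar s,w\rangle\ge\frac\Delta2\sqrt{\frac qn}\,\|s'\|-\Delta\varepsilon,\qquad 2\langle\bar s,p\rangle\le2\varepsilon\sqrt{\frac qn}\,\|s'\|+2\varepsilon^2 .$$

As $\varepsilon\le\Delta/4$, all queries are $j$-shielded. Lemmas 6 and 8 give the lower bound $\varepsilon/4$.

**Part (b).** Fix orthonormal vectors $\bar x,u,u'$, and put

$$\varepsilon=\Delta/3,\qquad p=\varepsilon u,\qquad W=\{2\varepsilon(u+u'),\ 2\varepsilon(u-u')\}.$$

The configuration is valid. Since $2p$ is the midpoint of $W$, all queries are $j$-shielded. As in Lemma 6, the run on $K_j$ coincides with the decoy run with probability at least $0.9$.

The $J$ possible added segments are disjoint, so the output of the decoy run lies on the $j$-th one with probability at most $1/J\le0.1$. The run on $K_j$ must return a point of $K_j$. It therefore returns a point of $K_0$ with probability at least $0.8$.

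Every nonzero point of $K_0$ is a positive multiple of $\bar x+p'$, where $p'=a(u\pm u')$ and $0\le a\le2\varepsilon$. Such a $p'$ satisfies $\|p'-p\|\ge\varepsilon/\sqrt2$. The line through $\bar x+p$ and $\bar x+p'$ has distance at least $1$ from the origin. The sine of the angle between these vectors is thus at least $\|p'-p\|/(1+\Delta^2)\ge\varepsilon/2$. For some $j$, the error is consequently at least $\varepsilon/2$ with probability at least $0.8$. ∎

## E. Proof of Corollary 1

**Parameters.** In the 1-bit model, $\mu^2=2/(\pi(1+\sigma^2))$, $\xi=1$, $\rho^2\le1$ and $\theta=0$. Data processing from the unquantized observations gives (6) with $\gamma=1/(2\sigma^2)$.

In the cubic model, $\mu=3$, $\xi^2=15+\sigma^2$, $\rho^2=O(\sigma^2)$ and $\theta^4=O(\sigma^4)$. With $\alpha=\langle x,x'\rangle$,

$$\mathbb E\big(\langle a_1,x\rangle^3-\langle a_1,x'\rangle^3\big)^2=18(1-\alpha)+12(1-\alpha^3)\le27\|x-x'\|^2.$$

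Hence (6) holds with $\gamma=27/(2\sigma^2)$.

In both models, $\xi/\mu$ and $\gamma^{-1/2}$ are $\Theta(\sigma)$. Since $Q\ge\max\{1,\Lambda^2\}\ge\Lambda$, the lower bounds follow from Theorems 2 and 3(a).

**Upper bounds.** Any unit vector has error at most $2$. Since $\mathbb E\|b-\mu x\|^2=((n-1)\xi^2+\rho^2)/m$, Markov's inequality shows that $b/\|b\|$ has error $O(\sigma\sqrt{n/m})$ with probability at least $2/3$.

For the remaining term, take $\delta=\mu/\sqrt m$, which is at most $\xi\sqrt{d/m}$. With $H=Lr/(8\kappa\mu)\ge\kappa mn$, we have

$$d_0\le d=k\log\big(3+16\kappa H\sqrt{mn}\big)\le k\log(19H^2)=O(d_0).$$

Thus $\eta=\Theta(\bar\eta)$. We may assume $\eta\le1/80$, since otherwise the bounds above suffice. Then $m\ge d\ge d_0$, and the failure probability in Theorem 1 is at most $1/3$ for large $C$.

Let $c_2>0$ be a small absolute constant and $Q_0$ a large one. If $Q\ge Q_0$, take $N=\lfloor c_2Q\rfloor$. Since $\Lambda\le\sqrt Q$, we have $\Lambda/N\le1/80$, and on $\mathcal E$ ScaleSweep makes at most $Q$ projections. We stop it if it would exceed this budget. Theorem 1 gives the adaptive bound, and its assertion about the scan gives the non-adaptive bound.

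If $Q<Q_0$, then $\Lambda=O(1)$ and $\kappa-1=O(\Lambda)$. Use the single projection $v_0=\mathcal P_G(b)$. The derivation of (12) applies with $\kappa-1$ in place of $h$, and gives error $O(\eta+\Lambda)$. This is the required bound in both cases. ∎
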